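# Binary Discrimination Methods for High Dimensional Data with Arbitrary Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For data with an asymptotic geometric representation and fixed sample sizes, Support Vector Machine (SVM), Distance Weighted Discrimination (DWD), Mean Difference (MD) and Maximal Data Piling (MDP) are known to have the same limiting angle with the difference of the population means. We extend this theorem to sample sizes that may grow at different rates and exceed the dimension. Under a nondegeneracy condition, a Lindeberg-type condition makes SVM and DWD agree with MD, and its untruncated version does the same for MDP. Conditions of the same form are necessary, and they yield exact thresholds for data with polynomial tails. For fixed sample sizes we remove all moment assumptions and prove a converse: the angles converge to a constant in $(0,\pi/2)$ only if the data have a geometric representation.

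## 1 Introduction

Hall et al. (2005) and Ahn et al. (2007) gave conditions under which a sample of fixed size approaches a regular simplex as the dimension $d$ grows. Bolivar-Cime and Marron (2013) used this structure to compare SVM (Vapnik (1995)), DWD (Marron et al. (2007)), MD and MDP (Ahn and Marron (2010)) for Gaussian data.

Our starting point is the generalization in Theorem 3.1 of Bolivar-Cime and Cordova-Rodriguez (2018). Two classes of fixed sizes $m$ and $n$ differ by a shift $v_d$, with $\|v_d\|d^{-1/2}\to c\in[0,\infty]$. The centered observations $Z_i$ have covariance $\Sigma$ and satisfy
$$\frac{\|Z_i\|^2}{d}\xrightarrow{P}\sigma^2,\qquad \frac{\|Z_i-Z_j\|^2}{d}\xrightarrow{P}2\sigma^2,\qquad \frac{v_d^\top\Sigma v_d}{d\|v_d\|^2}\to0. \tag{1}$$
Then the angle between $v_d$ and each of the four normal vectors tends to $\arccos\big(c/(c^2+\gamma\sigma^2)^{1/2}\big)$, where $\gamma=1/m+1/n$ and the limit is zero for $c=\infty$.

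Bolivar-Cime (2021) gave more general sufficient conditions, again for fixed sample sizes. Nakayama et al. (2017) and Egashira et al. (2021) studied the error rates of SVM and DWD. Kim et al. (2022) and Nakayama (2026) treated spiked models, where the simplex structure fails.

For growing $N=m+n$, Hsu et al. (2021), Cao et al. (2021) and Wang and Thrampoulidis (2022) identified SVM with the minimum norm interpolator for light-tailed data with $d$ much larger than $N$. Hashimoto et al. (2025) obtained error bounds for balanced classes under moments of order between two and four. For identity covariance, their verification of near orthogonality needs $d$ at least of order $N^2$. Huang and Yang (2019) treated Gaussian data with $N$ proportional to $d$. The closest work for $N\gg d$ is Lyu et al. (2025). They analyzed SVM for independent sub-Gaussian coordinates when the class sizes and the signal are powers of $d$.

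The present paper makes three contributions.

1. Theorem 3.1 gives the angle formula for arbitrary sequences $m$, $n$ and $v_d$, under a tail condition and a nondegeneracy condition. It requires neither independent coordinates nor moments beyond the second.
2. Theorem 3.2 shows that a tail condition of the same form is necessary. For example, take i.i.d. coordinates with tails of order $t^{-p}$, $p>2$, let $m\le n$, and let the limiting angle lie in $(0,\pi/2)$. Then SVM and DWD agree with MD for all directions of $v_d$ if and only if $m^{1-2/p}n^{2/p}=o(d)$. MDP does so if and only if $n=o(d)$.
3. Theorem 3.3 shows that, for fixed sample sizes, the middle condition of (1) alone suffices, with no moments. It is also necessary when $0<c<\infty$.

To our knowledge, the Lindeberg-type conditions, the threshold for polynomial tails and the converse are new.

Section 2 describes the data and the methods. Section 3 states the main results, and Section 4 derives thresholds for the sample sizes. The proofs are in Section 5 and the conclusions in Section 6.

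## 2 Geometric representation and the four methods

### 2.1 The data

All limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The positive integers $m,n$, the vector $v=v_d\ne0$ and all distributions may depend on $d$. The Euclidean norm is $\|\cdot\|$, and $e$ always denotes a unit vector.

Let $Z,Z_1,\dots,Z_N$ be i.i.d. in $\mathbb R^d$, and let $\mathbf Z=[Z_1,\dots,Z_N]$. The two classes are
$$X_i=Z_i+v\quad(i\le m),\qquad Y_j=Z_{m+j}\quad(j\le n).$$
Except in Theorem 3.3, $Z$ has mean zero and a covariance matrix $\Sigma$ with trace $\tau>0$ and largest eigenvalue $\lambda$. We use the geometric representation in the form
$$\|Z\|^2/\tau\xrightarrow{P}1,\qquad \lambda/\tau\to0. \tag{G}$$
Since $E\langle Z_1,Z_2\rangle^2=\operatorname{tr}\Sigma^2\le\lambda\tau$, it implies $\|Z_1-Z_2\|^2/\tau\xrightarrow{P}2$. It does not require all the distances in a growing sample to be nearly equal. Put
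$$D=(\|v\|^2+\gamma\tau)^{1/2},\qquad \theta_d=\arccos(\|v\|/D).$$

### 2.2 The methods

The normal vector of MD is $u=\overline X-\overline Y$. Consider the differences of the convex hulls and of the affine hulls,
$$\mathcal K=\operatorname{conv}\{X_i\}-\operatorname{conv}\{Y_j\},\qquad \mathcal A=\operatorname{aff}\{X_i\}-\operatorname{aff}\{Y_j\}.$$
Let $g$ and $h$ be their respective distances from the origin. Since $u\in\mathcal K\subset\mathcal A$, we have $h\le g\le\|u\|$.

The classes are linearly separable when $g>0$. In that case the SVM normal vector is the direction of the shortest point of $\mathcal K$. The DWD normal vector is obtained by minimizing
$$\sum_i \frac1{f(X_i)}+\sum_j\frac1{-f(Y_j)}$$
over $f(x)=\langle w,x\rangle+w_0$ with $\|w\|\le1$ and $f(X_i)>0>f(Y_j)$. A minimizer has $\|w\|=1$.

When $h>0$, the MDP normal vector is the direction of the shortest point of $\mathcal A$. This point is the projection of $u$ onto the orthogonal complement of all the vectors $X_i-\overline X$ and $Y_j-\overline Y$.

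We say that a method *agrees with MD* if its unit normal vector $w$ exists w.h.p. and $\operatorname{Angle}(w,u)\xrightarrow{P}0$. Thus separability is part of our conclusions.

## 3 Asymptotic behavior of the normal vectors

For $s\ge0$ define the Lindeberg-type function
$$L(s)=\frac{N}{\tau+s^2}\,\sup_{e}E\big[\langle Z,e\rangle^2;\ |\langle Z,e\rangle|>s\big].$$
In particular, $L(0)=N\lambda/\tau$. For a sequence $s=s_d\ge0$, we say that *condition $R(s)$* holds if there is a constant $C$ such that, w.h.p.,
$$\tau^{1/2}\|a\|\le C\big(\|\mathbf Za\|+s\|a\|_1\big)\qquad\text{for all }a\in\mathbb R^N.$$
This is a restricted eigenvalue inequality of the kind studied by Raskutti et al. (2010). Proposition 3.1 shows that it is often automatic.

**Theorem 3.1** *Assume (G), and let $m$, $n$ and $v$ be arbitrary.*

*(a) $\operatorname{Angle}(u,v)-\theta_d\xrightarrow{P}0$.*

*(b) If $L(\varepsilon D)\to0$ for every $\varepsilon>0$ and $R(D)$ holds, then $g/D\xrightarrow{P}1$, and SVM and DWD agree with MD.*

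*(c) If $L(0)\to0$ and $R(0)$ holds, then $h/D\xrightarrow{P}1$, and SVM, DWD and MDP agree with MD.*

*Consequently, the normal vector $w$ of each method covered by (b) or (c) satisfies*
$$\operatorname{Angle}(w,v)-\arccos\frac{\|v\|}{(\|v\|^2+\gamma\tau)^{1/2}}\xrightarrow{P}0.$$

These methods are therefore consistent, inconsistent or strongly inconsistent according as $\|v\|^2/(\gamma\tau)$ tends to infinity, a positive constant or zero.

**Proposition 3.1**

*(I) $R(s)$ holds whenever $\tau^{1/2}=O(s)$. In particular, $R(D)$ holds for every distribution if $\min(m,n)$ is bounded or $\tau=O(\|v\|^2)$.*

*(II) Suppose that $Z=\Gamma\xi$, where the entries of $\xi\in\mathbb R^d$ are i.i.d. from a fixed law with mean zero and variance one, and the singular values of the $d\times d$ matrix $\Gamma$ lie in a fixed interval $[1/K,K]$. Then (G) holds, and $L(s)\to0$ implies $R(s)$.*

*(III) Suppose that, for constants $\kappa,K>0$ and a sequence $r\to\infty$, we have $\max_i\|Z_i\|^2\le K\tau$ w.h.p. and*
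$$P(\|\mathbf Za\|\le\kappa\tau^{1/2})\le\exp(-r)\qquad\text{for every unit }a\in\mathbb R^N.$$
*Then $R(s)$ holds with $s^2=(\tau/r)\log(3+N/r)$.*

**Remark 3.1** Condition $R$ cannot simply be omitted. Let $e_1,\dots,e_d$ be the standard basis and let $Z$ be uniform on $\{\pm d^{1/2}e_k:2\le k\le d\}$. Take $m=n=\lfloor d^{3/4}\rfloor$ and $v=(\gamma d)^{1/2}e_1$. Then (G) holds, $L(0)\to0$ and $\theta_d=\pi/4$.

The events $Z_i=Z_{m+j}$ are pairwise independent, and their expected number diverges, so w.h.p. one occurs. Then $v\in\mathcal K$. All points of $\mathcal A$ have the same first coordinate as $v$, so SVM and MDP both make angle zero with $v$.

For the necessary conditions we discount observations of very large norm. Define
$$L^*(s)=N\sup_eE\left[\frac{\langle Z,e\rangle^2}{\tau+\|Z\|^2};\ |\langle Z,e\rangle|>s\right].$$
We always have $L^*\le L$. If $\|Z\|^2\le K\tau$ almost surely, then also $L\le(1+K)L^*$.

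**Theorem 3.2** *Assume (G). Prescribe the lengths $\|v_d\|=\rho_d$, and suppose that $\beta=\liminf\rho_d/D>0$.*

*(a) If SVM agrees with MD for every choice of the directions of $v_d$, then $L^*(AD)\to0$ for every constant $A>1/\beta$. The same holds for DWD, and for any method whose hyperplane separates the training classes.*

*(b) If MDP agrees with MD for every choice of the directions of $v_d$, then $L^*(0)\to0$.*

For fixed sample sizes there is a characterization valid for all distributions.

**Theorem 3.3** *Let $m,n$ be fixed, and let $Z$ have an arbitrary distribution, possibly without moments.*

*(a) If $\|Z_1-Z_2\|^2/t_d\xrightarrow{P}2$ for some numbers $t_d>0$, then SVM, DWD and MDP agree with MD, and each of the four normal vectors satisfies*
$$\operatorname{Angle}(w,v)-\arccos\frac{\|v\|}{(\|v\|^2+\gamma t_d)^{1/2}}\xrightarrow{P}0.$$

*(b) For $\theta\in(0,\pi/2)$, the following are equivalent:*

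1. *$\|Z_1-Z_2\|^2/\|v\|^2\xrightarrow{P}2\gamma^{-1}\tan^2\theta$.*
2. *The four normal vectors exist w.h.p., and their angles with $v$ tend to $\theta$ in probability.*
3. *$u\neq0$ w.h.p. and $\operatorname{Angle}(u,v)\xrightarrow{P}\theta$.*

With $t_d=\sigma^2d$, part (a) gives the theorem of Bolivar-Cime and Cordova-Rodriguez (2018) without the first and third conditions of (1).

Their proof identifies the limits of the individual coefficients of the normal vectors. We use the following deterministic comparison, which reduces the problem to estimating $g$ and $h$. For related geometry see Carmichael and Marron (2017). A comparison of the SVM margin with the distance between the class means is also used by Lyu et al. (2025).

**Lemma 3.1** *If $g>0$, the unit normal vectors of SVM and DWD satisfy $\langle w,u\rangle\ge g$. If $h>0$, that of MDP satisfies $\langle w,u\rangle=h$.*

## 4 Thresholds for the sample sizes

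In this section "necessary" has the meaning of Theorem 3.2: the lengths of $v_d$ are prescribed with $\beta>0$, and agreement is required for every choice of directions. The sufficient conditions hold for every $v_d$.

**Corollary 4.1** *Let $Z=\Gamma\xi$ be as in Proposition 3.1(II).*

*(a) If $N=o(d)$, then SVM, DWD and MDP agree with MD. This condition is necessary for MDP.*

*(b) Suppose that $P(|\xi_1|>t)=O(t^{-p})$ for some $p>2$. Then SVM and DWD agree with MD if*
$$N=o\big(dD^{p-2}+D^p\big). \tag{2}$$
*If $P(|\xi_1|>t)\asymp t^{-p}$, then (2) is necessary for each of these two methods.*

*(c) If $\xi_1$ is sub-Gaussian and $\log(3+N/d)=o(D^2)$, then SVM and DWD agree with MD.*

Suppose that $m\le n$ and $\theta_d\to\theta\in(0,\pi/2)$. Then $D^2\asymp d/m$, and the conditions become the following.

| Methods | Entries of $\xi$ | Condition | Status |
|---|---|---|---|
| MDP | finite variance | $n=o(d)$ | necessary and sufficient |
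| SVM, DWD | tails of order $t^{-p}$ | $m^{1-2/p}n^{2/p}=o(d)$ | necessary and sufficient |
| SVM, DWD | sub-Gaussian | $m\log(3+n/d)=o(d)$ | sufficient |

For example, take standardized Student entries with four degrees of freedom and $m\asymp d^{1/2}$. Agreement with MD ends at $n\asymp d$ for MDP, and at $n\asymp d^{3/2}$ for SVM and DWD. With sub-Gaussian entries and fixed $m$, SVM and DWD agree with MD for every $n=\exp(o(d))$.

The next result allows ill-conditioned covariance matrices or nonlinear dependence among the coordinates.

**Corollary 4.2** *Let $r=\tau/\lambda$. SVM and DWD agree with MD in each of the following cases:*

*(a) $Z$ is Gaussian with $r\to\infty$, and $\log(3+N/r)=o(D^2/\lambda)$.*

*(b) $Z$ is log-concave with $\Sigma=\mathrm I_d$, and $\log(3+N/d)=o(D)$.*

*For both families of distributions, $N=o(r)$ is sufficient for all three methods to agree with MD, and it is necessary for MDP.*

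## 5 Technical details

Put $c_i=1/m$ for $i\le m$ and $c_i=-1/n$ for $i>m$. Then
$$u=v+\sum_ic_iZ_i,\qquad \sum_ic_i=0,\qquad \sum_ic_i^2=\gamma.$$
We first record some consequences of (G). We have $\gamma\lambda=o(D^2)$, and by bounded convergence
$$\delta:=E\big|\|Z\|^2/\tau-1\big|=2E\big(1-\|Z\|^2/\tau\big)_+\to0.$$
Write
$$\|u\|^2-D^2=\sum_ic_i^2(\|Z_i\|^2-\tau)+2\sum_ic_i\langle Z_i,v\rangle+\sum_{i\ne j}c_ic_j\langle Z_i,Z_j\rangle.$$
The first term has $L^1$ norm at most $\gamma\tau\delta$. The other two are centered, with variances at most $4\gamma\lambda\|v\|^2$ and $2\gamma^2\lambda\tau$. All three are therefore $o_P(D^2)$. The same computation applies to $\overline Y$. Also, $\langle u,v\rangle/\|v\|$ has mean $\|v\|$ and variance at most $\gamma\lambda$. Hence
$$\frac{\|u\|}{D}\xrightarrow{P}1,\qquad \frac{\|\overline Y\|^2}{\tau/n}\xrightarrow{P}1,\qquad \frac{\langle u,v\rangle}{\|v\|}=\|v\|+o_P(D). \tag{3}$$

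### 5.1 Proof of Lemma 3.1

The shortest point $x$ of the convex set $\mathcal K$ satisfies $\langle x,y\rangle\ge\|x\|^2$ for all $y\in\mathcal K$. Thus the SVM vector has inner product at least $g$ with $u$ and with every $X_i-Y_j$. The assertion for MDP follows from its description as an orthogonal projection of $u$.

Let $f=\langle w,\cdot\rangle+w_0$ solve the DWD problem. Put $s_+=f(\overline X)$ and $s_-=-f(\overline Y)$, so that $s_++s_-=\langle w,u\rangle$. By Jensen's inequality, the optimal value is at least $m/s_++n/s_-$.

Suppose that $s_++s_-<g$. The SVM vector with a suitable intercept then gives a function $f'$ with $f'(X_i)>s_+$ and $-f'(Y_j)>s_-$ for all $i,j$. Its objective value is less than $m/s_++n/s_-$, a contradiction. $\square$

### 5.2 Proof of Theorem 3.1

Part (a) follows from (3) and the uniform continuity of $\arccos$.

We prove (b) and (c) together. In case (b), let $x$ be the shortest point of $\mathcal K$ and fix $\varepsilon\in(0,1]$. In case (c), let $x$ be the shortest point of $\mathcal A$ and put $\varepsilon=0$.

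*Step 1: the coefficients.* Write $x=v+\mathbf Za$, where $\sum_{i\le m}a_i=1$ and $\sum_{i>m}a_i=-1$. Then $\sum_ia_ic_i=\gamma$. In case (b) we take convex combinations, so $\|a\|\le\|a\|_1=2$.

By (3), w.h.p. $\|\mathbf Za\|\le\|u\|+\|v\|\le3D$. Condition $R(D)$ or $R(0)$ gives $\tau^{1/2}\|a\|\le5CD$ w.h.p. In both cases, therefore,
$$(\tau+\varepsilon^2D^2)^{1/2}\|a\|=O_P(D). \tag{4}$$

*Step 2: a test vector.* Define
$$\widetilde Z_i=Z_i\mathbf 1\{\|Z_i\|^2\le2\tau\},\qquad \widetilde u=v+\sum_ic_i\widetilde Z_i,\qquad \widetilde u_i=\widetilde u-c_i\widetilde Z_i.$$
Since $\sum_ic_i=0$, the vector $u-\widetilde u$ is centered, and
$$E\|u-\widetilde u\|^2\le\gamma E\big[\|Z\|^2;\ \|Z\|^2>2\tau\big]\le2\gamma\tau\delta=o(D^2).$$
Thus $\|\widetilde u\|/D\xrightarrow{P}1$ and $\langle v,\widetilde u\rangle+\gamma\tau=D^2+o_P(D^2)$. Since $\|c_i\widetilde Z_i\|\le\sqrt2D$, we also have $\max_i\|\widetilde u_i\|\le3D$ w.h.p.

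With $W_i=\|\widetilde Z_i\|^2-\tau$ and $T_i=\langle Z_i,\widetilde u_i\rangle$,
$$\langle x,\widetilde u\rangle=\langle v,\widetilde u\rangle+\gamma\tau+\sum_ia_ic_iW_i+\sum_ia_iT_i. \tag{5}$$

*Step 3: the two sums.* We have $|W_i|\le\min\{\tau,|\|Z_i\|^2-\tau|\}$, so $EW_i^2\le\tau^2\delta$. By the Cauchy–Schwarz inequality and (4),
$$\Big|\sum_ia_ic_iW_i\Big|\le\|a\|\,O_P\big(\tau(\gamma\delta)^{1/2}\big)=o_P(D^2).$$
The vector $\widetilde u_i$ is independent of $Z_i$. Conditioning on it gives
$$\sum_iE\big[T_i^2;\ |T_i|>3\varepsilon D^2,\ \|\widetilde u_i\|\le3D\big]\le9D^2(\tau+\varepsilon^2D^2)L(\varepsilon D).$$
By Cauchy–Schwarz and (4), the indices with $|T_i|>3\varepsilon D^2$ contribute $O_P\big(D^2L(\varepsilon D)^{1/2}\big)=o_P(D^2)$ to the last sum in (5). The other indices contribute at most $6\varepsilon D^2$ in absolute value in case (b), and zero in case (c). Therefore
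$$\|x\|\,\|\widetilde u\|\ge(1-6\varepsilon-o_P(1))D^2.$$

In case (b), $\varepsilon$ is arbitrary. Since $\|x\|\le\|u\|$, we get $\|x\|/D\xrightarrow{P}1$ in both cases. Lemma 3.1 and $h\le g$ now give the asserted agreement with MD. The final formula follows from (a) and the triangle inequality for angles. $\square$

### 5.3 Proof of Theorem 3.2

Put $s=AD$ in case (a) and $s=0$ in case (b). Suppose that $L^*(s)\ge8\eta$ along a subsequence, for some $\eta\in(0,1]$, and work along that subsequence. We may assume $n\ge m$. Indeed, exchanging the classes and translating the data only replaces $v$ and the normal vectors by their negatives.

*Step 1: choice of the direction.* Define
$$\ell(e)=E\left[\frac{\langle Z,e\rangle^2}{\tau+\|Z\|^2};\ \langle Z,e\rangle>s\right]\le1.$$
Choose $e$ so that $\ell:=\ell(e)$ is at least half the supremum of this function, and take $v=\rho_de$. The supremum is at least $L^*(s)/(2N)$, so $n\ell\ge\eta$. Hence $k=\lceil\eta/\ell\rceil$ satisfies $k\le n$ and $\eta\le k\ell\le2$.

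For $j\le k$ put
$$b_j=\frac{\langle Y_j,e\rangle\mathbf 1\{\langle Y_j,e\rangle>s\}}{\tau+\|Y_j\|^2},$$
and let
$$B=\sum_{j\le k}b_j,\qquad S=\sum_{j\le k}b_jY_j,\qquad H=\langle S,e\rangle.$$
We have $b_j\ge0$ and
$$E\big[b_1^2(\tau+\|Y_1\|^2)\big]=E\big[b_1\langle Y_1,e\rangle\big]=\ell. \tag{6}$$
The variable $H$ is a sum of independent variables with values in $[0,1]$. Thus $EH=k\ell$ and $EH^2\le3k\ell$. In particular $H=O_P(1)$, and the Paley–Zygmund inequality gives
$$P(H\ge\eta/2)\ge\eta/12. \tag{7}$$

*Step 2: norm bounds.* By (6), $EB\le k(\ell/\tau)^{1/2}\le(2n/\tau)^{1/2}$.

Let $\mu=E[b_1Y_1]$ and let $e'$ be a unit vector. Splitting according to whether $\langle Y_1,e'\rangle\le\langle Y_1,e\rangle$ gives
$$\langle\mu,e'\rangle\le\ell(e)+\ell(e')\le3\ell.$$
Thus $k\|\mu\|\le6$. The centered vectors $V_j=b_jY_j-\mu$ satisfy $\sum_jE\|V_j\|^2\le2$ by (6). So $\|S\|=O_P(1)$. Together with (3), this shows that
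$$S':=\sum_{j\le k}b_j(Y_j-\overline Y)=S-B\overline Y$$
satisfies $\|S'\|=O_P(1)$.

*Step 3: the inner product with $u$.* We have
$$\langle u,S\rangle=\rho_dH-\frac1n\sum_{j\le k}b_j\|Y_j\|^2+\sum_{j\le k}\sum_{i\ne m+j}c_i\langle Z_i,\mu+V_j\rangle.$$
The part of the double sum containing $\mu$ has second moment at most $36\gamma\lambda$. In the part containing $V_j$, summands with different unordered pairs $\{i,m+j\}$ are orthogonal in $L^2$. Its second moment is therefore at most $2\gamma\lambda\sum_jE\|V_j\|^2\le4\gamma\lambda$. Both parts are $o_P(D)$.

By (6), Cauchy–Schwarz and the inequality $(y-\tau)^2/(y+\tau)\le|y-\tau|$ for $y\ge0$,
$$\frac1n\sum_{j\le k}E\big[b_j\,|\|Y_j\|^2-\tau|\big]\le\frac kn(\ell\tau\delta)^{1/2}\le(2\tau\delta/n)^{1/2}=o(D).$$
Hence $\langle u,S\rangle=\rho_dH-B\tau/n+o_P(D)$.

Next, $E\langle\overline X,\overline Y\rangle^2\le\lambda D^2/n$. With (3), this gives
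$$\langle u,\overline Y\rangle=-\tau/n+o_P\big(D(\tau/n)^{1/2}\big).$$
Since $B=O_P((n/\tau)^{1/2})$, we conclude that $\langle u,S'\rangle=\rho_dH+o_P(D)$.

*Step 4: the contradiction.* If the method agrees with MD, then $\|w-u/D\|\xrightarrow{P}0$. Steps 2 and 3 give
$$\langle w,S'\rangle=(\rho_d/D)H+o_P(1). \tag{8}$$
For MDP the left side is zero, which contradicts (7) because $\beta>0$.

If $w$ separates the classes, then $\langle w,Y_j-\overline Y\rangle\le\langle w,u\rangle\le\|u\|$. Also $B\le H/s$ in case (a). Thus $\langle w,S'\rangle\le H/A+o_P(1)$. Since $1/A<\beta$, this contradicts (7) and (8). $\square$

### 5.4 Proof of Theorem 3.3

We begin with a reduction. Suppose that $\|Z_1-Z_2\|\le M$ w.h.p. for a constant $M$. By Fubini's theorem, there are deterministic points $z_d$ with $\|Z-z_d\|\le M$ w.h.p. Conditioning each observation on this event changes the law of the sample by $o(1)$ in total variation, because $N$ is fixed. Subtracting the resulting mean changes neither the pairwise differences nor the normal vectors. We may therefore assume that
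$$EZ=0,\qquad \|Z\|\le2M. \tag{9}$$

*Part (a).* Rescale the data so that $t_d=1$, and apply the reduction with $M=2$. Then $\|Z_1-Z_2\|^2\to2$ in $L^1$, so $\tau\to1$. The conditional expectation of $\|Z_1-Z_2\|^2$ given $Z_1$ is $\|Z_1\|^2+\tau$. Hence $\|Z\|^2\to1$ in $L^1$, and $\langle Z_1,Z_2\rangle\xrightarrow{P}0$.

By boundedness, $\lambda^2\le E\langle Z_1,Z_2\rangle^2\to0$. Thus (G) holds and $L(0)\to0$. Also $\mathbf Z^\top\mathbf Z\xrightarrow{P}\mathrm I_N$, which gives $R(0)$. Theorem 3.1(c) applies.

*Part (b).* Statement 1 implies statement 2 by (a), with $t_d=\gamma^{-1}\|v\|^2\tan^2\theta$. Statement 2 contains statement 3. Now assume statement 3, and rescale so that $\|v\|=1$.

Let $u^{(1)},\dots,u^{(N)}$ be the versions of $u$ obtained from the cyclic permutations of $Z_1,\dots,Z_N$. Each has the law of $u$, and their sum is $Nv$ because $\sum_ic_i=0$. With $\kappa=\frac12\cos\theta$, w.h.p.
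$$\kappa\sum_k\|u^{(k)}\|\le\sum_k\langle u^{(k)},v\rangle=N.$$
So $\|u\|\le N/\kappa$ w.h.p. The same holds for the version $u'$ obtained by exchanging $Z_1$ and $Z_N$. Since $u-u'=\gamma(Z_1-Z_N)$, the reduction applies and we may assume (9).

Consider the bilinear form
$$q(x,y)=\langle x,y\rangle-\frac{\langle x,v\rangle\langle y,v\rangle}{\cos^2\theta}.$$
Statement 3 and boundedness give $q(u,u)\to0$ in $L^2$. Put $\omega=Eq(Z,Z)$, $F(z)=q(z,z)-\omega$ and $U(z)=2\tan^2\theta\,\langle z,v\rangle$. Then
$$q(u,u)=(\gamma\omega-\tan^2\theta)+\sum_ic_i\big(c_iF(Z_i)-U(Z_i)\big)+2\sum_{i<j}c_ic_j\,q(Z_i,Z_j).$$
The constant and all the individual summands are mutually orthogonal in $L^2$, so each tends to zero.

The summands with $i=1$ and $i=N$ show that $F(Z)/m-U(Z)$ and $F(Z)/n+U(Z)$ tend to zero in $L^2$. Hence so do $F(Z)$ and $\langle Z,v\rangle$. The constant and the pair terms now give
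$$\|Z\|^2\xrightarrow{P}\gamma^{-1}\tan^2\theta,\qquad \langle Z_1,Z_2\rangle\xrightarrow{P}0.$$
Statement 1 follows. $\square$

### 5.5 Proof of Proposition 3.1

**(I)** Use $\|a\|\le\|a\|_1$.

**(II)** We have $d/K^2\le\tau\le K^2d$ and $\lambda\le K^2$. The diagonal part of $\xi^\top\Gamma^\top\Gamma\xi-\tau$ is a sum of the variables $\xi_k^2-1$ with bounded weights, so it is $o_P(d)$ by truncation. The off-diagonal part is centered, with variance at most $2K^4d$. This proves (G).

For $R(s)$ we follow the small-ball method of Mendelson (2015) and Lecué and Mendelson (2017). By (I), we may assume $s^2\le d$. Let $\varphi_1,\dots,\varphi_d\in\mathbb R^N$ be the rows of $\Gamma^{-1}\mathbf Z$. They are independent and have i.i.d. entries.

For a unit vector $a$, symmetrization and Khintchine's inequality give $E|\langle\varphi_1,a\rangle|\ge E|\xi_1|/(2\sqrt2)$, while $E\langle\varphi_1,a\rangle^2=1$. Put $\psi(t)=\min(|t|,1)$. By Paley–Zygmund, $E\psi(\langle\varphi_1,a\rangle)\ge\kappa$ for a constant $\kappa>0$ depending only on the law of $\xi_1$.

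Let $\eta=\kappa/(8K)$ and $\mathcal T=\{a:\|a\|=1,\ s\|a\|_1\le\eta d^{1/2}\}$. Unit vectors outside $\mathcal T$ already satisfy the required inequality, so assume that $\mathcal T$ is nonempty. Define
$$\Delta=\sup_{a\in\mathcal T}\sum_k\big(E\psi(\langle\varphi_k,a\rangle)-\psi(\langle\varphi_k,a\rangle)\big).$$
Let $\epsilon\in\{\pm1\}^d$ be an independent vector of random signs. The symmetrization and contraction inequalities (Boucheron et al. (2013), Chapter 11) give
$$E\Delta\le2E\sup_{a\in\mathcal T}\langle\Gamma^{-\top}\epsilon,\mathbf Za\rangle.$$
The vector $\Gamma^{-\top}\epsilon$ has norm at most $Kd^{1/2}$, and its direction $e$ is independent of $\mathbf Z$. Splitting $\sum_ia_i\langle Z_i,e\rangle$ at $|\langle Z_i,e\rangle|=s$ yields
$$E\Delta\le2Kd^{1/2}\Big(\eta d^{1/2}+\big((\tau+s^2)L(s)\big)^{1/2}\Big)=(\kappa/4+o(1))d.$$
Changing one row changes $\Delta$ by at most one. By the bounded differences inequality, $\Delta\le\kappa d/2$ w.h.p. On this event, every $a\in\mathcal T$ satisfies
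$$Kd^{1/2}\|\mathbf Za\|\ge\sum_k|\langle\varphi_k,a\rangle|\ge\kappa d/2.$$
This proves $R(s)$.

**(III)** We use Maurey's empirical method (Pisier (1981)). Put $\Lambda=\log(3+N/r)$ and $k=\eta r/\Lambda$, for a small constant $\eta>0$. A unit vector with $\|a\|_1>k^{1/2}$ satisfies $s\|a\|_1>(\eta\tau)^{1/2}$. It remains to treat unit vectors with $\|a\|_1\le k^{1/2}$, which exist only if $k\ge1$.

Let $C_0=4+16K/\kappa^2$ and $M=\lceil C_0k\rceil$. Fix $\mathbf Z$ with $\max_i\|Z_i\|^2\le K\tau$. Consider the random vector in $\mathbb R^N$ that equals $k^{1/2}\operatorname{sign}(a_i)e_i$ with probability $|a_i|k^{-1/2}$, and zero with the remaining probability. The average $a'$ of $M$ independent copies satisfies
$$E\left[4\|a'-a\|^2+\frac{16}{\kappa^2\tau}\|\mathbf Z(a'-a)\|^2\right]\le\frac{C_0k}{M}\le1.$$
So some realization has $\|a'-a\|\le1/2$ and $\|\mathbf Z(a'-a)\|\le\kappa\tau^{1/2}/4$.

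All such averages belong to a deterministic set of at most $\binom{2N+M}{M}$ points. Put $\eta'=(C_0+1)\eta$, so that $M\le\eta'r/\Lambda$. For small $\eta$,
$$\log\binom{2N+M}{M}\le M\big(1+\log(1+2N/M)\big)\le\eta'r\big(3+\log(2/\eta')\big)\le r/2.$$
Here we used that the second expression increases with $M$. By a union bound, w.h.p. $\|\mathbf Za'\|\ge\kappa\tau^{1/2}\|a'\|$ throughout this set. Then $\|\mathbf Za\|\ge\kappa\tau^{1/2}/4$ for all the remaining unit vectors $a$. $\square$

### 5.6 Proof of Corollary 4.1

*Sufficiency.* By Proposition 3.1(II), only the conditions on $L$ need to be checked. Part (a) follows from $L(0)\asymp N/d$.

For (b), note that $D^2\ge4\tau/N$. If $D$ were bounded along a subsequence, (2) would give $N=o(d)$ there, forcing $D\to\infty$. Thus (2) implies $D\to\infty$.

The inequality of Fuk and Nagaev (1971) states that independent centered variables $\zeta_k$ with total variance one satisfy, for $t,q>0$,
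$$P\Big(\Big|\sum_k\zeta_k\Big|\ge t\Big)\le\sum_kP(|\zeta_k|\ge t/q)+2\exp(q)(1+t^2/q)^{-q}.$$
Apply it with $q=p/2$ and $\zeta_k=f_k\xi_k$, where $f=\Gamma^\top e/\|\Gamma^\top e\|$. Since $\sum_k|f_k|^p\le1$, we get $\sup_eP(|\langle Z,e\rangle|>t)\le Ct^{-p}$. Integration gives
$$L(\varepsilon D)\le C_\varepsilon\frac{ND^{2-p}}{d+D^2}\to0.$$

In (c), the variables $\langle Z,e\rangle$ are uniformly sub-Gaussian. Hence $L(\varepsilon D)\le C(N/d)\exp(-\varepsilon^2D^2/C)\to0$.

*Necessity.* Choose $e$ with $\Gamma^\top e$ proportional to $e_1$. The event $\sum_{k\ge2}\xi_k^2\le2d$ is independent of $\xi_1$ and has probability at least $1/2$. Therefore
$$L^*(s)\ge\frac{N}{2K^4}E\left[\frac{\xi_1^2}{3d+\xi_1^2};\ |\xi_1|>Ks\right]. \tag{10}$$
For $s=0$ the right side is asymptotic to $N/(6K^4d)$. Theorem 3.2(b) gives the necessity in (a).

For (b), take $s=AD$ with $A>1/\beta$, and put $t=1+KAD$. The right side of (10) is at least a constant multiple of $Nt^{2-p}/(d+t^2)$, which must tend to zero by Theorem 3.2(a). As above, this forces $D\to\infty$. Then $t\asymp D$, and (2) follows. $\square$

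### 5.7 Proof of Corollary 4.2

*Gaussian data.* Condition (G) follows from $\operatorname{var}\|Z\|^2\le2\lambda\tau$, and Gaussian tails give $L(s)\le C(N/r)\exp(-s^2/(4\lambda))$. Lemma 1 of Laurent and Massart (2000) gives
$$P(\|Z\|^2\le\tau/2)\le\exp(-r/16),\qquad P(\|Z\|^2\ge5\tau)\le\exp(-r).$$
For a unit vector $a$, $\mathbf Za$ has the law of $Z$. So Proposition 3.1(III) applies, with exponent $r/16$, whenever $\log N=o(r)$.

*Log-concave data.* Here $r=d$ and $\lambda=1$. We use the following facts about centered log-concave vectors with identity covariance, where $C$ is an absolute constant:

- $\|Z\|^2/d\xrightarrow{P}1$ (Klartag (2007)).
- $P(\|Z\|\ge Cd^{1/2})\le\exp(-d^{1/2})$ (Paouris (2006)).
- The density is bounded by $C^d$ (Klartag and Lehec (2025)).

The first fact gives (G). One-dimensional log-concave laws of variance one have uniformly exponential tails, so $L(s)\le C(N/d)\exp(-s/C)$.

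For a unit vector $a$, $\mathbf Za$ is again centered and log-concave with identity covariance. A ball of radius $\kappa d^{1/2}$ has volume at most $(5\kappa)^d$. Thus $P(\|\mathbf Za\|\le\kappa d^{1/2})\le\exp(-d)$ for small $\kappa$. Proposition 3.1(III) therefore applies whenever $\log N=o(d^{1/2})$.

*Both cases.* The hypotheses of (a) and (b) give $L(\varepsilon D)\to0$. If $D^2\ge\tau$, then $R(D)$ follows from (I). If $D^2<\tau$, the hypotheses imply the required bound on $\log N$. We then obtain $R(s_0)$ with $s_0^2\asymp\lambda\log(3+N/r)=o(D^2)$, and hence $R(D)$.

If $N=o(r)$, then $L(0)\to0$, and $R(s_0)$ holds with $Ns_0^2=o(\tau)$. Since $\|a\|_1\le N^{1/2}\|a\|$, this implies $R(0)$. Theorem 3.1 gives all the sufficiency assertions.

Finally, let $e$ be a leading eigenvector of $\Sigma$. The variables $\langle Z,e\rangle^2/\lambda$ are uniformly integrable, so (G) gives $L^*(0)\ge(\frac12+o(1))N/r$. Theorem 3.2(b) gives the necessity. $\square$

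## 6 Conclusions

For fixed sample sizes, concentration of the pairwise distances is exactly what produces a common limiting angle in $(0,\pi/2)$ for the four methods. When the sample sizes grow, the methods have different ranges of agreement. Under the nondegeneracy condition, MDP follows MD while $N$ is small compared with the effective rank $\tau/\lambda$. SVM and DWD can follow MD far beyond this range, to an extent governed by the tails of the one-dimensional projections.

In the linear model of Proposition 3.1(II), the thresholds are exact for MDP under finite variance, and for SVM and DWD under polynomial tails. For lighter tails, our conditions for SVM and DWD are only shown to be sufficient. The necessary conditions concern the least favorable direction of $v_d$ and exclude the strongly inconsistent case. All the results are about normal vectors, and error rates depend in addition on the intercepts.
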